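\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\RH}{\mathbf{RH}_\infty}
\newcommand{\Cp}{\bar{\mathbb C}_+}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\FD}{\mathrm{FD}}
\newcommand{\ST}{\mathrm{SS}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cO}{\mathcal O}
\newcommand{\diag}{\operatorname{diag}}

\title{Neighbourhood Stability Certificates for AC Grids:
When a Size-Independent Radius Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hallinan and Lestas certify small-signal stability of AC grids with unstable
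subsystems by combining decentralised conditions with a system-wide test at
low frequencies. Their criterion is sufficient only, and it needs a filter
that stabilises every bus. We replace it by a hierarchy of convex conditions
in which each bus uses only the dynamics within $r$ lines of itself, at all
frequencies including zero. The grid is connected and has a rational
linearised model. Lines may be lossy and dynamic, buses may be unstable, and
no stiff voltage source is needed. Such a grid is stable if and only if the
conditions hold for some $r$. The main result determines when $r$ can be
chosen independently of the size of the grid. For a family with bounded
degrees and uniformly bounded local dynamics, a common radius and margin exist
if and only if the grids are stable, share a bound on one closed-loop gain,
and pass a local linear steady-state test with a common radius and margin.
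The radius is obtained by compactness and is not explicit. We also show that,
without a further hypothesis such as the steady-state test, no test on
neighbourhoods of bounded radius can separate stable grids of bounded gain
from unstable grids. Closed-form conditions of radius one are derived for
droop-controlled grids with static lossy lines.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{n} operator who wishes to connect new devices without
repeating a system-wide eigenvalue study needs stability conditions that can
be checked from local data. Such conditions have been derived from passivity,
gain and phase bounds, and more general quadratic constraints
\cite{pates,huang,haberle,cifelli,partI}; see \cite{survey} for an overview.
They are sufficient conditions. When one fails, it is not known whether the
grid is close to instability, the test is poorly chosen, or local data cannot
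settle the question.

Our starting point is the criterion of Hallinan and Lestas
\cite[Proposition~1]{partII}, which admits full-order and open-loop unstable
bus models. It has three limitations. First, it assumes that a high-pass loop
transformation can be found that stabilises every bus. Second, at low
frequencies it approximates the network by a static one and tests the spectra
of two network-wide matrices, one of which is dense. Third, it has no converse.

This paper removes the first two limitations and supplies a converse. Each bus
forms a few combinations of phase angle and voltage magnitude, which we call
\emph{virtual angles}. It then uses the equations within distance $r$ to write
each of them as a dynamic average of nearby virtual angles, with gain below one
at every non-zero frequency. If every bus succeeds, the grid is stable.
Conversely, every stable grid passes for some $r$.

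That converse is of little use if $r$ has to grow with the grid, and the main
result (Theorem~\ref{thm:main}) addresses this point. Suppose that the degrees
and local dynamics are bounded, and that every bus passes a local steady-state
test with a given radius and margin. Then every stable grid whose closed-loop
gain is below a given bound passes at a radius that depends only on these
constants, whatever its size and topology. The gain bound and the steady-state
test are also necessary for a common radius and margin. The steady-state test
is a linear programme, and we give explicit inequalities on the power-flow
Jacobian and droop gains that imply it. Proposition~\ref{prop:limit} shows that
it cannot simply be omitted, even if our conditions are replaced by any other
neighbourhood test.

Several earlier results are close to ours. Vorobev \emph{et al.}
\cite{vorobev} and Gorbunov \emph{et al.} \cite{gorbunov} use a common
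multiplier to obtain conditions on single devices and lossy lines. These
certify every interconnection of the components, whereas ours concern a given
grid, but they are sufficient only. Ba\v{c}i\'c \emph{et al.} \cite{bacic} give
a necessary and sufficient criterion for lossless static networks whose devices
are passive after a loop shift. It involves a network-wide matrix, and the
local criteria derived from it are sufficient. Our sufficiency proof is a
diagonal dominance argument, as in \cite{chen}, carried out in redundant
coordinates, as is done for polyhedral Lyapunov functions \cite{blanchini}.
Enlarging the unit under test is the idea behind the extended subsystems of
\cite{partI} and the clusters of \cite{rathnayake}.

Converse results that rely on larger neighbourhoods are known for
exponentially stable networks, through finite-step small-gain conditions
\cite{noroozi}, and for band operators on $\ell^\infty$, through localisation
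of the lower norm \cite{zhang}. We borrow a cut-off argument of the latter
type. Neither result covers a grid without a stiff source, whose closed loop
has a pole at the origin and may have further poles that approach it as the
grid grows. The new ingredient is Lemma~\ref{lem:var}, which treats this range
using a random walk and the martingale central limit theorem. We know of no
earlier size-independent converse for grids with this marginal mode.

Section~\ref{sec:back} fixes notation and Section~\ref{sec:model} describes
the model. Section~\ref{sec:stab} introduces the neighbourhood conditions and
Section~\ref{sec:low} studies them at low frequencies. The main theorem is
stated in Section~\ref{sec:comb} and illustrated in Section~\ref{sec:case}.
Section~\ref{sec:concl} concludes, and the longer proofs are in the appendices.

\section{Mathematical Background}\label{sec:back}
\subsection{Notation and Definitions}
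The open and closed right half-planes are $\mathbb C_+$ and $\Cp$, and $\RH$
denotes proper real-rational matrices without poles in $\Cp$. The norm
$\|\cdot\|$ is the largest absolute row sum. It is therefore the $\ell^1$ norm
of a row and the $\ell^\infty$ norm of a column. By the maximum principle, a
bound on $\|F(j\omega)\|$ for $F\in\RH$ extends to $\Cp$. We write $\one$ for a
column of ones, $e_a$ for the $a$th unit row, $M_a$ for row $a$ of a matrix
$M$, and
\[
 w(\omega):=\frac{\omega^2}{1+\omega^2}=\Re\frac{j\omega}{1+j\omega}.
\]
Inequalities between real rows are entrywise.

\subsection{Martingale Limit Theory}
We use the following central limit theorem, which does not assume ergodicity.
It is \cite[Theorem~3.2]{hall} applied to the array $\mu_k/\sqrt n$. The
hypotheses of that theorem follow from Birkhoff's ergodic theorem and from
$\E\max_{k\le n}\mu_k^2=o(n)$.

\begin{lemma}\label{lem:clt}
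Let $(Z_n)_{n\ge1}$ be a stationary sequence of random vectors with invariant
$\sigma$-field $\mathcal I$. Suppose that the first coordinate $\mu_n$ of $Z_n$
is square integrable and that $\E[\mu_n\mid Z_1,\dots,Z_{n-1}]=0$. Then, for
every bounded random variable $Y$ and real $\lambda$,
\[
 \E\big[Ye^{j\lambda(\mu_1+\dots+\mu_n)/\sqrt n}\big]\to
 \E\big[Ye^{-\lambda^2\E[\mu_1^2\mid\mathcal I]/2}\big].
\]
\end{lemma}

\section{Grid Model}\label{sec:model}
\subsection{Review of the $PQ$ Model}
We use the model of \cite[Section~III-B]{partII}. There are $N_B$ buses. We
write $k\sim i$ if a line joins buses $i$ and $k$, and $d(i,k)$ for the graph
distance. Let $\theta_i$ be the deviation of the phase angle at bus $i$, let
$u_i$ be the relative deviation of its voltage magnitude, and let
$\phi_i=[\theta_i,u_i]^T$. With $\Delta S_i=[\Delta P_i,\Delta Q_i]^T$, the
linearised buses and network satisfy
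\[
 \phi_i=-G_i(s)\Delta S_i,\qquad \Delta S=N(s)\phi .
\]
The matrix $N\in\RH$ has the sparsity of the graph. A common rotation of all
phasors does not change the steady-state power flows, so $N(0)\phi_0=0$ for
$\phi_0:=\one\otimes[1,0]^T$. Each $G_i$ is proper and real-rational, and has
one pole at the origin, which lies in its first row. We place no restriction on
its other poles.

\subsection{Characteristic Matrix}
Fix left coprime factorisations $G_i=D_i^{-1}H_i$ over $\RH$ \cite{zhou}, and
let $D=\oplus_iD_i$ and $H=\oplus_iH_i$. The closed loop is $T(s)\phi=0$, where
\begin{equation}\label{eq:T}
 T(s):=D(s)+H(s)N(s).
\end{equation}
Block row $i$ of $T$ depends only on bus $i$ and the branches that meet it.
Since $D_iG_i$ is analytic at the origin, $D_i(0)[1,0]^T=0$. Hence $T$ has the
following properties, which are assumed throughout and are the only features of
the model used in the main theorem.

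\begin{assumption}\label{ass}
The graph is connected, $T\in\RH$, the $2\times2$ block $T_{ik}$ vanishes when
$d(i,k)>1$, and $T(0)\phi_0=0$.
\end{assumption}

\begin{definition}\label{def:stable}
The grid is \emph{stable} if $\det T$ has a simple zero at the origin and no
other zero in $\Cp\cup\{\infty\}$.
\end{definition}

This is well-posedness together with internal stability up to the common
rotation. It implies stability in the sense of \cite[Definition~2]{partII},
because $(I+(\oplus_iG_i)N)^{-1}=T^{-1}D$. It is also the conclusion reached in
the proof of \cite[Proposition~1]{partII}. Indeed, the hybrid return ratio
$\widetilde L_H$ of that paper, formed with a filter $F_H$ and a static matrix
$W$, satisfies $T=(D+HWF_H)(I+\widetilde L_H)$. Under the hypotheses made
there, the determinant of the first factor vanishes in $\Cp$ only at the
origin, with order $N_B$.

Statements that are uniform in $N_B$ require bounds on the local data.

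\begin{definition}
The grid is \emph{$K$-regular} if every bus has at most $K$ neighbours and the
derivatives of $T$ satisfy $\|T^{(n)}(j\omega)\|\le K$ for all real $\omega$
and $n=0,\dots,4$.
\end{definition}

For example, all grids of bounded degree that are assembled from a finite
catalogue of buses and branches, with operating points in a compact set on
which the models vary continuously, are $K$-regular for a single $K$.

\section{Stability Framework}\label{sec:stab}
\subsection{Virtual Angles}
Fix constants $c>0$ and $h>0$. Bus $i$ \emph{owns} the virtual angles
\begin{equation}\label{eq:y}
\begin{aligned}
 y_{(i,\pm)}&=\theta_i\pm c\,u_i,\\
 y_{(i,k)}&=(1+h)\theta_i-h\theta_k,\qquad k\sim i .
\end{aligned}
\end{equation}
Let $\cA$ be the set of all their indices and write $y=\Lambda\phi$. Then
$\Lambda\phi_0=\one$. Let $\Lambda^+$ be the left inverse of $\Lambda$ that
recovers $\phi_i$ from $y_{(i,+)}$ and $y_{(i,-)}$. For a stable grid we define
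the gain
\begin{equation}\label{eq:gamma}
 \gamma:=\sup_{\omega\neq0}\,w(\omega)\,\|\Lambda T(j\omega)^{-1}\| .
\end{equation}
This is the peak gain from disturbances in the bus equations to
$s^2y/(1+s)^2$, a filtered rate of change of frequency. The maximum principle
gives
\begin{equation}\label{eq:rhp}
 \|\Lambda T(s)^{-1}\|\le\gamma\,|1+s|^2/|s|^2,\qquad s\in\Cp\setminus\{0\}.
\end{equation}

\subsection{Neighbourhood Conditions}
For an integer $r\ge1$, let $\cA_i^r$ consist of the indices $(k,\pm)$ with
$d(i,k)\le r$ and the indices $(k,l)$ with $d(i,k)<r$. Let $x$ be a row with two
entries per bus and $p$ a row indexed by $\cA$. The pair $(x,p)$ has
\emph{radius $r$} at bus $i$ if $x$ is supported on the buses with $d(i,k)<r$
and $p$ is supported on $\cA_i^r$.

\begin{definition}\label{def:FD}
Let $\eta>0$. Bus $i$ satisfies the frequency-domain condition $\FD(r,\eta)$
if, for every $a$ that it owns, there are rows $x_a,p_a\in\RH$ of radius $r$ at
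$i$ such that
\begin{subequations}
\begin{gather}
 \Lambda_a=x_a(s)T(s)+p_a(s)\Lambda, \label{eq:id}\\
 \|p_a(j\omega)\|\le1-\eta w(\omega),\quad \|x_a(j\omega)\|\le1/\eta,
 \label{eq:gain}\\
 p_{a,(i,+)}(0)\ge\eta,\quad p_{a,(i,-)}(0)\ge\eta, \label{eq:own}
\end{gather}
\end{subequations}
where \eqref{eq:gain} is required for all real $\omega$.
\end{definition}

These constraints are convex in $(x_a,p_a)$ and involve only the block rows of
$T$ at distance less than $r$ from $i$. For $r=1$, the data are one bus and its
incident branches. We say that a grid satisfies a condition if all its buses
do.

\begin{lemma}\label{lem:sound}
A grid that satisfies $\FD(r,\eta)$ is stable, and $\gamma\le\eta^{-2}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sound}.
\end{proof}

\begin{remark}
The buses have to agree only on $c$ and $h$, since radii and margins can be
replaced by their largest and smallest values. After a modification of the
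grid, a bus repeats its test only if a device, branch or operating point in its
neighbourhood has changed.
\end{remark}

\section{Low-Frequency Analysis}\label{sec:low}
Multiplying \eqref{eq:id} by $\phi_0$ at $s=0$ gives $p_a(0)\one=1$. The gain
bound in \eqref{eq:gain} therefore has no slack at the origin, and a
certificate cannot be found simply by truncating $T^{-1}$. This section
constructs certificates near $s=0$.

\subsection{Steady-State Condition}
\begin{definition}\label{def:SS}
Bus $i$ satisfies the steady-state condition $\ST(r,\eta)$ if, for every $a$
that it owns, there are constant real rows $x_a,p_a$ of radius $r$ at $i$ such
that
\begin{gather*}
 \Lambda_a=x_aT(0)+p_a\Lambda,\qquad p_a\ge0,\qquad p_{a,(i,\pm)}\ge\eta,\\
 \|x_a\|\le1/\eta,\qquad x_aT'(0)\phi_0\ge\eta .
\end{gather*}
\end{definition}

This is a linear programme. The vector $T'(0)\phi_0$ describes the response to
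a common frequency offset, so the last inequality asks for positive frequency
droop.

\begin{lemma}\label{lem:nec}
$\FD(r,\eta)$ implies $\ST(r,\eta)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sound}.
\end{proof}

\subsection{Certificates near the Origin}
Fix $K,r_0,\eta_0,\gamma_0$. Call a grid \emph{admissible} if it is $K$-regular
and stable, has $\gamma\le\gamma_0$, and satisfies $\ST(r_0,\eta_0)$. A constant
is \emph{uniform} if it depends only on $c,h,K,r_0,\eta_0,\gamma_0$. In
Lemmas~\ref{lem:chain}--\ref{lem:jet} and Appendices~\ref{app:chain}--\ref{app:main},
$C$ and the constants in $\cO(\cdot)$ are uniform.

\begin{lemma}\label{lem:chain}
For an admissible grid there are a constant real matrix $X_0$ and a matrix
$\Psi\in\RH$ such that
\begin{equation}\label{eq:Psi}
 \Lambda=X_0T(s)+\Psi(s)\Lambda,\qquad X_0T'(0)\phi_0=\eta_0\one ,
\end{equation}
$\|X_0\|\le1/\eta_0$, and $\Psi$ and its first three derivatives are uniformly
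bounded on $\Cp$. The matrix $\Psi(0)$ is stochastic. If bus $i$ owns $a$, the
$a$th rows of $X_0$ and $\Psi$ have radius $r_0$ at $i$, and
$\Psi_{ab}(0)\ge p_{\min}$ for all $b\in\cA_i^{r_0}$, with $p_{\min}>0$ uniform.
For these $b$ and all $s\in\Cp$ in a uniform neighbourhood of the origin,
\begin{equation}\label{eq:exp}
 \Psi_{ab}(s)=\Psi_{ab}(0)
 \exp\big(-\tau_{ab}s+\tfrac12\sigma_{ab}s^2+\cO(|s|^3)\big).
\end{equation}
Here $\tau_{ab}$ and $\sigma_{ab}$ are real and uniformly bounded, and
$\sum_b\Psi_{ab}(0)\tau_{ab}=\eta_0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:chain}.
\end{proof}

Let $(\xi_n)_{n\ge0}$ be the Markov chain on $\cA$ with transition matrix
$\Psi(0)$, and let $\E_a$ denote expectation when $\xi_0=a$. Put
$\tau_n=\tau_{\xi_{n-1}\xi_n}$ and $\sigma_n=\sigma_{\xi_{n-1}\xi_n}$, with
partial sums
\[
 t_n=\tau_1+\dots+\tau_n,\qquad \Sigma_n=\sigma_1+\dots+\sigma_n .
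\]
For $a$ owned by bus $i$ and an integer $R\ge1$, let $\cB$ be the set of indices
owned by buses at distance less than $R$ from $i$. If $\cB\ne\cA$, let $n_*$ be
the first time at which the chain lies outside $\cB$, and define
\begin{equation}\label{eq:V}
 \mathcal V:=\E_a\Big[\big(t_{n_*}-\E_a[t_{n_*}\mid\xi_{n_*}]\big)^2
 +\Sigma_{n_*}\Big].
\end{equation}
Eliminating the virtual angles in $\cB$ from \eqref{eq:Psi} produces an
identity \eqref{eq:id} whose gain is $1-\mathcal V\omega^2/2$ to second order.
The $\sigma_{ab}$ can be negative, for instance because of inertia, so the sign
of $\mathcal V$ is not evident. The next lemma shows that the closed-loop gain
bound determines it.

\begin{lemma}\label{lem:var}
There is a uniform $R$ such that $\mathcal V\ge1$ for every admissible grid and
every $a$ with $\cB\ne\cA$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:var}.
\end{proof}

\begin{lemma}\label{lem:jet}
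There are uniform constants $r_1$ and $\epsilon\in(0,1]$ with the following
property. For every admissible grid and every $a$, there are real polynomial
rows $\bar x,\bar p$ of degree at most three, with uniformly bounded
coefficients and radius $r_1$ at the owner of $a$, such that
$\Lambda_a-\bar xT-\bar p\Lambda$ vanishes to order at least four at the origin
and
\begin{equation}\label{eq:jet}
 \|\bar p(s)\|\le1-|s|^2/4,\qquad s\in\Cp,\ |s|\le2\epsilon .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:jet}.
\end{proof}

\subsection{Explicit Steady-State Inequalities}\label{sec:explicit}
The matrix $N(0)$ is the power-flow Jacobian. In the notation of
\cite[Section~V-A]{partII}, its rows at bus $i$ are
\begin{align*}
 \Delta P_i&=J^i_{p\delta}\theta_i+J^i_{pv}u_i
   +\textstyle\sum_{k\sim i}(Q_{ik}^\star\theta_k+P_{ik}^\star u_k),\\
 \Delta Q_i&=J^i_{q\delta}\theta_i+J^i_{qv}u_i
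   +\textstyle\sum_{k\sim i}(Q_{ik}^\star u_k-P_{ik}^\star\theta_k).
\end{align*}
Here $J^i_{p\delta}=-\sum_kQ^\star_{ik}$, $J^i_{q\delta}=\sum_kP_{ik}^\star$,
$J^i_{pv}=2P_i^\star-J^i_{q\delta}$ and $J^i_{qv}=2Q_i^\star+J^i_{p\delta}$,
where $P_i^\star,Q_i^\star$ are the equilibrium injections. For a line with
steady-state admittance $G_{ik}+jB_{ik}$ and angle difference
$\delta=\delta_k^\star-\delta_i^\star$,
\begin{align*}
 P_{ik}^\star&=V_i^\star V_k^\star(B_{ik}\sin\delta-G_{ik}\cos\delta),\\
 Q_{ik}^\star&=V_i^\star V_k^\star(B_{ik}\cos\delta+G_{ik}\sin\delta).
\end{align*}
Let $[n_{p,i},n_{q,i}]^T$ be block $i$ of $N'(0)\phi_0$, which is zero for a
static network.

\begin{lemma}\label{lem:explicit}
Suppose that $\diag(s,1)G_i(s)\to\diag(k_{\omega,i},k_{v,i})$ as $s\to0$, with
both gains non-zero, and let $U_i:=k_{v,i}^{-1}+J_{qv}^i$. Suppose that, for
some $\rho_i\in[0,1)$ and $A_i$,
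\begin{subequations}\label{eq:explicit}
\begin{gather}
 Q_{ik}^\star<0,\quad |P_{ik}^\star|\le\rho_i|Q_{ik}^\star|\quad(k\sim i),\\
 A_i>J^i_{p\delta}+|J^i_{pv}|+|J^i_{q\delta}|,\quad
 U_i>\frac{1+\rho_i}{1-\rho_i}A_i,\\
 k_{\omega,i}^{-1}+n_{p,i}>|n_{q,i}| .
\end{gather}
\end{subequations}
Then, for $c=1$ and every sufficiently small $h$, bus $i$ satisfies
$\ST(1,\eta)$ for some $\eta>0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:explicit}.
\end{proof}

These inequalities ask for predominantly inductive lines, moderate angle
differences and firm voltage control. They do not restrict the order of the
device models or their behaviour away from the origin.

\section{Combined Stability Criteria}\label{sec:comb}
We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and fix $c,h>0$.
\begin{enumerate}
\item[(i)] If the grid satisfies $\FD(r,\eta)$, then it is stable,
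$\gamma\le\eta^{-2}$, and it satisfies $\ST(r,\eta)$.
\item[(ii)] If the grid is stable, then it satisfies $\FD(r,\eta)$ for some $r$
and $\eta>0$.
\item[(iii)] For all $K,r_0,\eta_0,\gamma_0$ there are $r$ and $\eta>0$,
depending only on these constants and on $c,h$, such that every stable
$K$-regular grid with $\gamma\le\gamma_0$ that satisfies $\ST(r_0,\eta_0)$
also satisfies $\FD(r,\eta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Parts (i) and (iii) give the following equivalence.

\begin{corollary}
For a family of $K$-regular grids of arbitrary sizes and topologies, and fixed
$c,h$, the following statements are equivalent.
\begin{enumerate}
\item[(a)] All the grids satisfy $\FD(r,\eta)$ for a common pair $(r,\eta)$.
\item[(b)] All the grids are stable, their gains $\gamma$ are bounded, and they
satisfy $\ST(r_0,\eta_0)$ for a common pair $(r_0,\eta_0)$.
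\end{enumerate}
\end{corollary}

\begin{remark}
Theorem~\ref{thm:main} dispenses with four ingredients of
\cite[Proposition~1]{partII}: the stabilising filter, the static approximation
of the network, the assumed simplicity of the zero eigenvalue, and the
system-wide spectral conditions. By (ii) it covers every stable grid, although
the radius may then be as large as the grid. It therefore covers strictly more
grids. For example, join two buses by a static lossless line of unit reactance,
with unit voltages and no power flow, and let $G_1=\diag(1/s,2/(s-1))$ and
$G_2=\diag(1/s,0)$. The modes are $0$, $-1$ and $-2$. Since $W=0$ here, no
filter $F_H$ moves the unstable pole of $G_1$.
\end{remark}

The next result shows that the steady-state hypothesis in (iii) cannot be
omitted, and that the obstruction is not specific to our conditions. The
\emph{$r$-neighbourhood} of a bus means the unlabelled graph, devices, branches
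and operating point within distance $r$ of it, up to a common rotation.

\begin{proposition}\label{prop:limit}
Fix $c,h>0$. There are $K$ and $\gamma_0$ such that, for every $r$, there are
two $K$-regular path grids with static passive lines and the same set of
$r$-neighbourhoods, of which one is stable with $\gamma\le\gamma_0$ and the
other has a mode in $\mathbb C_+$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:limit}.
\end{proof}

A test in which each bus decides from its $r$-neighbourhood alone must thus
reject the stable grid or accept the unstable one.

\begin{remark}
The radius in (iii) must also depend on $\gamma_0$. Consider rings of static
lossless unit lines, with unit voltages, no power flow, and
$G_i=\diag(k/(s(1+s)^2),0)$, where $1/2<k<1$. The identity
$\theta_i=\theta_i/2+(\theta_{i-1}+\theta_{i+1})/4+\Delta P_i/4$ shows that, for
$h=1/4$, they all satisfy $\ST(1,\eta_0)$ with one $\eta_0$. Their modes are the
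roots of $s(1+s)^2+k\lambda$, where $\lambda$ is a Laplacian eigenvalue, so a
ring is stable exactly when $k\lambda_{\max}<2$. Every even ring has
$\lambda_{\max}=4$ and is unstable. Any given odd ring is stable when $k$ is
close enough to $1/2$. The two have the same $r$-neighbourhoods if both are
long enough.
\end{remark}

\section{Case Study: Droop-Controlled Lossy Grids}\label{sec:case}
Consider an arbitrary connected grid with a static network and the droop buses
of \cite[Section~III-C]{partII},
\begin{equation}\label{eq:droop}
 G_i(s)=\diag\Big(\frac{k_{\omega,i}}{s(1+\tau_{\omega,i}s)},\
 \frac{k_{v,i}}{1+\tau_{v,i}s}\Big),
\end{equation}
where $k_{\omega,i},k_{v,i}>0$ and $\tau_{\omega,i},\tau_{v,i}\ge0$. With
$\rho_i,A_i,U_i$ as in Lemma~\ref{lem:explicit}, define
\[
 \chi_i=\frac{(1+\rho_i)A_i}{(1-\rho_i)U_i},\quad
 \tau_{p,i}=\frac1{k_{\omega,i}A_i},\quad
 \tau_{q,i}=\frac{\tau_{v,i}}{k_{v,i}U_i}.
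\]

\begin{proposition}\label{prop:droop}
Suppose that the network is static and that every bus has the form
\eqref{eq:droop} and satisfies \eqref{eq:explicit} and
\begin{equation}\label{eq:dyn}
 \tau_{p,i}(\tau_{p,i}-2\tau_{\omega,i})(1-\chi_i^2)
 >\chi_i^2(\tau_{p,i}-\tau_{q,i})^2 .
\end{equation}
Then the grid satisfies $\FD(1,\eta)$ for $c=1$ and some $h,\eta>0$, and is
therefore stable.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:explicit}.
\end{proof}

As an example, let every line be inductive with $R/X\le0.1$ and have an angle
difference of at most $0.09$~rad, so that $\rho_i=0.2$ can be used. In per
unit, let $J^i_{p\delta}\le8$, $|P_i^\star|\le1$ and $0<Q_i^\star\le0.5$. Then
$|J^i_{q\delta}|\le1.6$ and $|J^i_{pv}|\le3.6$, so we may take $A_i=14$. Choose
$k_{\omega,i}=\pi$~rad/s per unit (a $1\%$ droop at $50$~Hz), $k_{v,i}=0.025$,
$\tau_{\omega,i}\le10$~ms and $\tau_{v,i}=25$~ms. Then $40\le U_i\le49$,
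$\chi_i\le0.525$, $\tau_{p,i}\approx22.7$~ms and
$|\tau_{p,i}-\tau_{q,i}|<2.4$~ms. The left side of \eqref{eq:dyn} exceeds
$44$~ms$^2$ and the right side is below $2$~ms$^2$.

Every such grid is therefore stable, with no system-wide check at any
frequency. Each bus impedance is nevertheless unstable. By
\cite[Eq.~(24)]{partII}, its poles are the zeros of
\[
 \det\Big(G_i(s)^{-1}+\begin{bmatrix}-Q_i^\star&P_i^\star\\
 P_i^\star&Q_i^\star\end{bmatrix}\Big),
\]
which is negative at $s=0$ and positive for large real $s$.

\section{Conclusion}\label{sec:concl}
We have given neighbourhood conditions that certify small-signal stability of
AC grids over the whole frequency axis, without stable subsystems or a stiff
source. Every stable grid satisfies them at some radius. For grids with bounded
degrees and local dynamics, the radius and margin can be chosen independently
of size exactly when the grids are stable with bounded gain and pass the
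steady-state test uniformly.

Two questions remain open. Lemma~\ref{lem:var} is proved by compactness, so we
have no explicit bound on the radius. Also, Proposition~\ref{prop:limit} shows
that some additional hypothesis is needed for any neighbourhood test, but not
that Definition~\ref{def:SS} is the weakest one possible.

\appendices
\section{Proofs of Lemmas~\ref{lem:sound} and \ref{lem:nec}}\label{app:sound}
Assume $\FD(r,\eta)$. For a constant complex column $v$ with $\|v\|\le1$, the
function $p_a(s)v+\eta s/(1+s)$ is bounded and analytic on $\Cp$, and its real
part is at most one on the imaginary axis. Applying the maximum principle and
maximising over $v$ gives
\begin{equation}\label{eq:inside}
 \|p_a(s)\|\le1-\eta\,\Re\frac{s}{1+s},\qquad s\in\Cp\cup\{\infty\}.
\end{equation}
Stack the rows $x_a,p_a$ into matrices $X,\Psi$, so that
$(I-\Psi)\Lambda=XT$. For $s\ne0$ we have $\Re(s/(1+s))>0$, so $I-\Psi(s)$ is
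invertible. As $\Lambda$ is injective, $T(s)$ is invertible too, and
\begin{equation}\label{eq:res}
 \|\Lambda T(s)^{-1}\|=\|(I-\Psi)^{-1}X\|
 \le\Big(\eta^2\,\Re\frac s{1+s}\Big)^{-1}.
\end{equation}

At the origin, $p_a(0)\one=1$ and $\|p_a(0)\|\le1$, so $p_a(0)\ge0$. Let $\phi$
be a real vector in $\ker T(0)$. Then $y=\Lambda\phi$ satisfies $y=\Psi(0)y$.
Let $\bar y$ be its largest entry, attained at an index owned by bus $i$. By
\eqref{eq:own}, $y_{(i,\pm)}=\bar y$, and so $\theta_i=\bar y$. For $k\sim i$,
the inequality $y_{(i,k)}\le\bar y$ gives $\theta_k\ge\bar y$. Since $\theta_k$
is the mean of $y_{(k,+)}$ and $y_{(k,-)}$, both equal $\bar y$. Connectivity
now gives $\phi=\bar y\phi_0$.

Thus $\ker T(0)$ is one-dimensional. Letting $s\downarrow0$ along the real axis
in \eqref{eq:res} shows that the pole of $T^{-1}$ at the origin has order one.
By the local Smith form, $\det T$ has a simple zero there. The grid is stable,
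and \eqref{eq:res} at $s=j\omega$ gives $\gamma\le\eta^{-2}$. This proves
Lemma~\ref{lem:sound}.

For Lemma~\ref{lem:nec}, use the rows $x_a(0)$ and $p_a(0)$. Only the last
inequality in Definition~\ref{def:SS} remains to be checked. Differentiating
\eqref{eq:id} at the origin and multiplying by $\phi_0$ gives
$x_a(0)T'(0)\phi_0=-p_a'(0)\one$. By \eqref{eq:inside},
$p_a(s)\one\le1-\eta s/(1+s)$ for $s\ge0$, with equality at $s=0$. Hence
$-p_a'(0)\one\ge\eta$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}
Take the rows given by $\ST(r_0,\eta_0)$ and put
\[
 \lambda_a=\eta_0/(x_aT'(0)\phi_0)\in[\eta_0^2/K,\,1].
\]
Replace $(x_a,p_a)$ by $(\lambda_ax_a,\ \lambda_ap_a+(1-\lambda_a)e_a)$. The
identity at $s=0$ still holds, $x_aT'(0)\phi_0=\eta_0$, and
$p_{a,(i,\pm)}\ge\eta_0^3/K$.

Next we spread some of this weight. By \eqref{eq:y},
\[
 \theta_k=\frac{y_{(k,l)}+h\theta_l}{1+h}=\frac{y_{(k,+)}+y_{(k,-)}}2 .
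\]
Let $b\in\cA_i^{r_0}$. Follow a shortest path from $i$ to the owner of $b$, and
then the line $(k,l)$ if $b=(k,l)$. Apply the first identity at each step and
the second at the last bus. This expresses $\theta_i$ as a convex combination of
virtual angles in $\cA_i^{r_0}$, with a uniformly positive weight on $b$. Let
$\bar q$ be the average over $b$ of these rows of weights. The size of
$\cA_i^{r_0}$ is uniformly bounded, so all its indices have uniformly positive
weight in $\bar q$. Add
\[
 (\eta_0^3/K)\big(2\bar q-e_{(i,+)}-e_{(i,-)}\big)
\]
to $p_a$. This does not change $p_a\Lambda$, and it makes every entry of $p_a$
on $\cA_i^{r_0}$ at least a uniform $p_{\min}>0$.

Stack the resulting rows into $X_0$ and $\Psi_0$. Then $\Psi_0\one=\one$. Set
\[
 \Psi(s)=\Psi_0-X_0\big(T(s)-T(0)\big)\Lambda^+ .
\]
This gives \eqref{eq:Psi}, the claims about supports and, by $K$-regularity, the
bounds. Taking logarithms gives \eqref{eq:exp}. Finally,
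$\Lambda^+\one=\phi_0$ yields $-\Psi'(0)\one=X_0T'(0)\phi_0=\eta_0\one$.
\hfill$\square$

\section{Proof of Lemma~\ref{lem:var}}\label{app:var}
Suppose the lemma is false. Then for every $m\ge1$ there are an admissible grid
and an index $a$ such that, with $R=m$, we have $\cB\ne\cA$ and $\mathcal V<1$.
In each grid the exit time $n_*$ has exponential tails. The owner of $\xi_n$
moves by at most $r_0$ per step, so $\bar n:=\E_an_*\ge m/r_0$. Let $C_1$ be a
uniform bound on $|\tau_{ab}|$ and $|\sigma_{ab}|$. No constant below depends
on $m$.

\emph{Step 1: a martingale.}
For $b\notin\cB$, let $\beta_b=\E_a[t_{n_*}\mid\xi_{n_*}=b]$ if this event has
positive probability, and $\beta_b=0$ otherwise. For $b\in\cB$, let
$\beta_b=\E_b[\beta_{\xi_{n_*}}-t_{n_*}]$. In particular $\beta_a=0$. Define
\[
 \mu_n=\beta_{\xi_n}-\beta_{\xi_{n-1}}-\tau_n,\qquad M_n=\mu_1+\dots+\mu_n .
\]
Conditioning on the first step gives $\E_b\mu_1=0$ for $b\in\cB$. So the
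stopped process $M$ is a martingale, with
$M_{n_*}=\beta_{\xi_{n_*}}-t_{n_*}$ when $\xi_0=a$. Orthogonality of its
increments gives
\[
 \mathcal V=\E_a\textstyle\sum_{n=1}^{n_*}(\mu_n^2+\sigma_n).
\]
Let $\varpi$ be the probability row on $\cB$ with entries
$\varpi_b=\bar n^{-1}\E_a\#\{0\le n<n_*:\xi_n=b\}$. Then
\begin{equation}\label{eq:occ}
\begin{gathered}
 \E_\varpi[\mu_1^2+\sigma_1]=\mathcal V/\bar n<1/\bar n,\\
 \varpi\Psi_{\cB\cB}(0)=\varpi-e_a/\bar n,\qquad
 \|\varpi\Psi(0)-\varpi\|\le2/\bar n ,
\end{gathered}
\end{equation}
where the middle identity is between rows indexed by $\cB$.

\emph{Step 2: a stationary limit.}
Start the chain from $\varpi$, do not stop it, and let
$Z_n=(\mu_n,\tau_n,\sigma_n)$. By \eqref{eq:occ}, $\E_\varpi\mu_1^2\le1+C_1$,
and the law of $(Z_n)_{n\ge1}$ is within $2/\bar n$ of the law of its shift in
total variation. Along a subsequence of $m$, which we keep from now on, these
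laws therefore converge weakly to that of a stationary sequence. We use the same
symbols for the limit and write $\E$ for its expectation. By Fatou's lemma,
\begin{equation}\label{eq:fatou}
 \E[\mu_1^2+\sigma_1]\le0 .
\end{equation}

The middle identity in \eqref{eq:occ} gives
$\varpi\Psi_{\cB\cB}(0)^n\le\varpi$ and
$\mathbb P_\varpi(n_*\le n)\le n/\bar n\to0$. For bounded continuous $\varphi$,
the variables
\[
 \mu_{n+1}\,\varphi(Z_1,\dots,Z_n)\,1_{\{n_*>n\}}
\]
thus have mean zero and are bounded in $L^2$ uniformly in $m$. Passing to the
limit gives $\E[\mu_{n+1}\mid Z_1,\dots,Z_n]=0$. Similarly,
Lemma~\ref{lem:chain} gives $\E[\tau_{n+1}\mid Z_1,\dots,Z_n]=\eta_0$. Let
$\mathcal I$ be the invariant $\sigma$-field of the limit, and put
\[
 \kappa=\frac{\E[\mu_1^2+\sigma_1\mid\mathcal I]}{2\eta_0}
 \ge-\frac{C_1}{2\eta_0}.
\]
By \eqref{eq:fatou}, $\E\kappa\le0$.

\emph{Step 3: a bounded closed-loop response.}
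Fix a small $\omega\in(0,1]$. In grid $m$, let $v$ be the column whose block at
bus $k$ is $e^{j\omega\beta_{(k,+)}}(T'(0)\phi_0)_k$, so that $\|v\|\le K$. With
$s=j\omega+\omega^2\zeta$, define
\[
 f_{m,\omega}(\zeta)=\omega^2\sum_b\varpi_b\,e^{-j\omega\beta_b}
 \big(\Lambda T(s)^{-1}v\big)_b .
\]
On the half-disc $\Re\zeta>0$, $|\zeta|<1/(2\omega)$, this function is analytic
and $|s|\ge\omega/2$. Hence \eqref{eq:rhp} gives
\begin{equation}\label{eq:fbound}
 |f_{m,\omega}(\zeta)|\le9\gamma_0K .
\end{equation}

Put $g_b=e^{-j\omega\beta_b}(X_0v)_b$, so that $|g_b|\le K/\eta_0$. If row $b$ of
$X_0$ is non-zero at bus $k$, then the chain moves from $b$ to $(k,+)$ with
probability at least $p_{\min}$. Together with $X_0T'(0)\phi_0=\eta_0\one$ and
$\beta_{\xi_1}-\beta_{\xi_0}=\mu_1+\tau_1$, this gives
\begin{equation}\label{eq:g}
 |g_b-\eta_0|\le C\,\E_b\min\{1,\omega|\mu_1+\tau_1|\}.
\end{equation}

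\emph{Step 4: the limit of the response.}
Let $\zeta_0=(2+C_1)/\eta_0$ and take $\zeta\in[\zeta_0,\zeta_0+1]$. By
\eqref{eq:exp},
\[
 \|\Psi(s)\|\le1-\omega^2(\zeta\eta_0-C_1/2)+\cO(\omega^3)\le1-\omega^2
\]
for uniformly small $\omega$. So \eqref{eq:Psi} gives
$\Lambda T^{-1}=\sum_{n\ge0}\Psi^nX_0$. Expanding $\Psi^n$ over paths and using
\eqref{eq:exp} again, we obtain
\begin{gather*}
 f_{m,\omega}(\zeta)=\omega^2\sum_{n\ge0}
 \E_\varpi\big[\Omega_n\,e^{\cO(n\omega^3)}g_{\xi_n}\big],\\
 \Omega_n:=\exp\big(j\omega M_n-\omega^2(\zeta t_n+\Sigma_n/2)\big).
\end{gather*}
The $n$th expectation has modulus at most $C(1-\omega^2)^n$. For $L>0$, the terms
with $n\ge L/\omega^2$ thus contribute at most $Ce^{-L}$. The remaining terms are
finite in number, and in each of them $|\Omega_n|\le e^{CL}$. Use \eqref{eq:g}
and the Markov property to replace $g_{\xi_n}$ by $\eta_0$, and then let
$m\to\infty$. Since $\E|\mu_{n+1}+\tau_{n+1}|\le C$ in the limit, we get
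\begin{multline}\label{eq:approx}
 \limsup_{m\to\infty}\Big|f_{m,\omega}(\zeta)
 -\eta_0\omega^2\!\!\sum_{n<L/\omega^2}\!\!\E\,\Omega_n\Big|\\
 \le C_L\omega+Ce^{-L},
\end{multline}
where $C_L$ depends only on $L$ and uniform constants.

Now fix $\lambda>0$, put $n=\lfloor\lambda/\omega^2\rfloor$ and let
$\omega\to0$. In the stationary process, $\omega^2t_n\to\lambda\eta_0$ in $L^2$,
because the $\tau_n-\eta_0$ are bounded martingale differences. By Birkhoff's
theorem, $\omega^2\Sigma_n\to\lambda\E[\sigma_1\mid\mathcal I]$ almost surely.
Also, $\omega M_n-\sqrt{\lambda/n}\,M_n\to0$ in $L^2$. Lemma~\ref{lem:clt}
therefore gives
\[
 \E\,\Omega_n\to\E\,e^{-\lambda\eta_0(\zeta+\kappa)} .
\]
By bounded convergence, the subtracted term in \eqref{eq:approx} tends to
$\eta_0\int_0^L\E e^{-\lambda\eta_0(\zeta+\kappa)}d\lambda$. Since
$\eta_0(\zeta+\kappa)\ge2$, we may let $L\to\infty$ to obtain
\begin{equation}\label{eq:F}
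\begin{gathered}
 \lim_{\omega\to0}\limsup_{m\to\infty}|f_{m,\omega}(\zeta)-F(\zeta)|=0,\\
 F(\zeta):=\E\frac1{\zeta+\kappa}.
\end{gathered}
\end{equation}

\emph{Step 5: the contradiction.}
Apply Montel's theorem, using \eqref{eq:fbound}, first in $m$ and then along a
sequence $\omega\to0$. This yields a bounded analytic function $f$ on
$\mathbb C_+$. By \eqref{eq:F}, $f=F$ on $[\zeta_0,\zeta_0+1]$. The identity
theorem shows that $f=F$ on $\mathbb C_+\setminus(0,\zeta_0]$ and that $f$ is
real on $(0,\infty)$. For $0<\zeta_1<\zeta_2$, Stieltjes inversion gives
\[
 \mathbb P(\zeta_1<-\kappa<\zeta_2)\le
 \lim_{\delta\downarrow0}\frac{-1}{\pi}\int_{\zeta_1}^{\zeta_2}
 \Im f(\zeta+j\delta)\,d\zeta=0 .
\]
So $\kappa\ge0$ almost surely. As $\E\kappa\le0$, it follows that $\kappa=0$ and
$f(\zeta)=1/\zeta$. This contradicts the boundedness of $f$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:jet}}\label{app:jet}
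Fix $R$ from Lemma~\ref{lem:var} and let $r_1=R+r_0$. We first construct
real-rational rows $\hat x,\hat p$ of radius $r_1$ that are analytic at the
origin, have uniformly bounded Taylor coefficients up to order three, and
satisfy $\Lambda_a=\hat xT+\hat p\Lambda$. Each entry of $\hat p$ will either
vanish identically or have the expansion
\[
 \hat p_b(s)=\hat p_b(0)\exp\big(-\beta_bs+\tfrac12\varsigma_bs^2+\cdots\big),
\]
with $\hat p_b(0)$ uniformly positive, and we will have
\begin{equation}\label{eq:mom}
 \textstyle\sum_b\hat p_b(0)\beta_b\ge\eta_0/2,\qquad
 \sum_b\hat p_b(0)\varsigma_b\ge1 .
\end{equation}

\emph{Case 1: $\cB\ne\cA$.}
From any state in $\cB$, the chain exits within $2R$ steps with probability at
least $p_{\min}^{2R}$. Hence $(I-\Psi_{\cB\cB}(0))^{-1}$ is uniformly bounded.
Eliminating the rows of \eqref{eq:Psi} indexed by $\cB$ gives the required
identity, with
\begin{align*}
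 \hat x&=e_a(I-\Psi_{\cB\cB})^{-1}(X_0)_{\cB},\\
 \hat p&=e_a(I-\Psi_{\cB\cB})^{-1}\Psi_{\cB,\cA\setminus\cB}.
\end{align*}
Their Taylor coefficients up to order three are uniformly bounded. A non-zero
entry has $\hat p_b(0)\ge p_{\min}^{|\cB|}$, and $|\cB|$ is uniformly bounded.
Expansion over paths and \eqref{eq:exp} give
\begin{align*}
 \hat p_b(0)&=\mathbb P_a(\xi_{n_*}=b),\qquad
 \beta_b=\E_a[t_{n_*}\mid\xi_{n_*}=b],\\
 \varsigma_b&=\E_a[(t_{n_*}-\beta_b)^2+\Sigma_{n_*}\mid\xi_{n_*}=b].
\end{align*}
The sums in \eqref{eq:mom} are therefore $\eta_0\E_an_*\ge\eta_0$ and
$\mathcal V\ge1$.

\emph{Case 2: $\cB=\cA$.}
From any state, the chain reaches $a$ within $R+1$ steps with probability at
least $p_{\min}^{R+1}$. Eliminating all rows of \eqref{eq:Psi} except row $a$
gives $\Lambda_a=\tilde xT+q\Lambda_a$, again with uniformly bounded Taylor
coefficients up to order three. The scalar $q$ has the expansion
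$q(s)=\exp(-\bar ts+\frac12\varsigma s^2+\cdots)$. Here $\bar t$ is $\eta_0$
times the mean return time to $a$, so $\bar t\ge\eta_0$. Iterate the identity $n$
times and average the result with $\Lambda_a=\Lambda_a$. This gives
\[
 \hat x=\tfrac12(1+q+\dots+q^{n-1})\tilde x,\qquad \hat p=\tfrac12(1+q^n)e_a .
\]
For this row, $\beta_a=n\bar t/2$ and
$\varsigma_a=n^2\bar t^2/4+n\varsigma/2$. A uniform choice of $n$ gives
\eqref{eq:mom}.

In both cases, let $\bar x,\bar p$ be the cubic Taylor polynomials of
$\hat x,\hat p$. We have $\hat p(0)\one=1$, so \eqref{eq:mom} gives, for
uniformly small $s\in\Cp$,
\[
 \|\bar p(s)\|\le1-\tfrac{\eta_0}2\Re s-\tfrac12(\Im s)^2
 +C\big((\Re s)^2+|s|^3\big).
\]
This implies \eqref{eq:jet} for a uniform $\epsilon$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Part (i) is Lemmas~\ref{lem:sound} and \ref{lem:nec}.

For (ii), take $r$ larger than the diameter of the graph, and for $a$ owned by
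$i$ let
\[
 p_a=\frac{e_{(i,+)}+e_{(i,-)}}{2(1+s)},\qquad
 x_a=(\Lambda_a-p_a\Lambda)T^{-1}.
\]
The only pole of $T^{-1}$ in $\Cp\cup\{\infty\}$ is a simple pole at the origin,
and the columns of its residue are multiples of $\phi_0$. Since
$(\Lambda_a-p_a(0)\Lambda)\phi_0=0$, we have $x_a\in\RH$. Moreover,
$\|p_a(j\omega)\|=\sqrt{1-w}\le1-w/2$. So $\FD(r,\eta)$ holds for small $\eta$.

For (iii), fix $a$ with owner $i$, and take $\bar x,\bar p,\epsilon,r_1$ from
Lemma~\ref{lem:jet}.

\emph{Step 1: stable rows with the same Taylor coefficients.}
Let
\[
 \psi(s)=\frac{\epsilon s(s+\epsilon)}{s^2+\epsilon s+\epsilon^2}
 =s-\frac{s^3}{s^2+\epsilon s+\epsilon^2}.
\]
With $\nu=\omega^2/\epsilon^2$, direct calculation gives
\[
 \Re\psi(j\omega)=\frac{\epsilon\nu^2}{1-\nu+\nu^2},\qquad
 |\psi(j\omega)|^2=\frac{\epsilon^2\nu(1+\nu)}{1-\nu+\nu^2}.
\]
Hence $\psi(j\omega)\in\Cp$ and
$\epsilon^2w\le|\psi(j\omega)|^2\le3\epsilon^2$. For $\ell\ge1$, define
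\begin{align*}
 p^\circ(s)&=\bar p(\psi(s))+\frac{\bar p'(0)\,s^3}{\epsilon^2(1+\ell s)^3},\\
 x^\circ(s)&=\bar x(s)\big(1-s^4/(1+s)^4\big)^3 .
\end{align*}
Both rows lie in $\RH$, and they agree with $\bar p$ and $\bar x$ up to order
three at the origin. On the imaginary axis, the second term of $p^\circ$ has
norm at most $Cw/\ell$. By \eqref{eq:jet}, a uniform choice of $\ell$ gives
\begin{equation}\label{eq:pcirc}
 \|p^\circ(j\omega)\|\le1-\epsilon^2w/8 .
\end{equation}

\emph{Step 2: removing the residual.}
The row $\varrho=\Lambda_a-x^\circ T-p^\circ\Lambda$ lies in $\RH$ and is
supported within distance $r_1$ of $i$. It vanishes to order four at the origin.
It and its first four derivatives are uniformly bounded on the imaginary axis,
so $\|\varrho(j\omega)\|\le Cw^2$. Consequently $z:=\varrho T^{-1}$ lies in
$\RH$, and \eqref{eq:gamma} gives
\[
 \|z(j\omega)\|\le Cw^2\,\|\Lambda^+\|\,\gamma_0/w\le Cw .
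\]
For an integer $n\ge1$, let $\Theta=\oplus_k\vartheta_kI_2$. Here $\vartheta_k=1$
if $d(i,k)\le r_1$, $\vartheta_k=0$ if $d(i,k)\ge r_1+n$, and $\vartheta_k$ is
affine in $d(i,k)$ in between. Then $\varrho\Theta=\varrho$. Block $(k,l)$ of
$\Theta T-T\Theta$ is $(\vartheta_k-\vartheta_l)T_{kl}$, so this matrix has norm
at most $K/n$. Put
\[
 x=x^\circ+z\Theta,\qquad p=p^\circ-z(\Theta T-T\Theta)\Lambda^+ .
\]
These rows have radius $r_1+n$, and
\[
 xT+p\Lambda=x^\circ T+p^\circ\Lambda+zT\Theta=\Lambda_a .
\]
By \eqref{eq:pcirc}, a uniform choice of $n$ gives
$\|p(j\omega)\|\le1-\epsilon^2w/16$. The row $x$ is uniformly bounded, and
$p(0)\ge0$ because $p(0)\one=1\ge\|p(0)\|$.

\emph{Step 3: the weights at the owner.}
By \eqref{eq:exp} and the boundedness of $\Psi$, we have
$\|\Psi_a(j\omega)\|\le1+Cw$ for all $\omega$. Let
\[
 (x_a,p_a)=(1-\lambda)(x,p)+\lambda\big((X_0)_a,\Psi_a\big).
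\]
For a small uniform $\lambda>0$, this pair satisfies \eqref{eq:id},
$\|p_a(j\omega)\|\le1-\epsilon^2w/32$, and
$p_{a,(i,\pm)}(0)\ge\lambda p_{\min}$. Hence $\FD(r_1+n,\eta)$ holds with a
uniform $\eta$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:limit}}\label{app:limit}
Take a path with buses $-n,\dots,n$, unit voltages, angles
$\delta_k^\star=-|k|\pi/4$, and $G_k=\diag(1/s,0)$. For a small $\varepsilon>0$,
give every line the static admittance
$\big((1+\varepsilon)-j(1-\varepsilon)\big)/\sqrt2$. Let $J$ and $J_v$ be the
blocks of $N(0)$ that map angles and voltages, respectively, to active powers.
Choose $D_k=\diag(s/(1+s),1)$ and $H_k=\diag(1/(1+s),0)$. After reordering,
\[
 T(s)=\begin{bmatrix}(sI+J)/(1+s)&J_v/(1+s)\\0&I\end{bmatrix}.
\]
These grids are $K$-regular for an absolute constant $K$. By the formulas of
Section~\ref{sec:explicit}, $J$ is a directed Laplacian. Each bus gives weight
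$1$ to a neighbour further from the centre and weight $-\varepsilon$ to a
neighbour closer to it.

At $\varepsilon=0$, the matrix $J$ is triangular after reordering and has two
zero rows. It has a semisimple double eigenvalue $0$, and its other eigenvalues
are $1$ and $2$. For small $\varepsilon$, its eigenvalues are therefore $0$, a
small real number $\lambda$, and numbers close to $1$ or $2$. The directed
matrix-tree theorem gives the sum of the principal minors of order $2n$ as
\[
 (-\varepsilon)^{2n}+2\sum_{k=1}^n(-\varepsilon)^{2n-k}
 =2(-\varepsilon)^n\big(1+\cO(\varepsilon)\big).
\]
So $\lambda$ has the sign of $(-1)^n$. For small $\varepsilon$, the grid is
stable if $n$ is even and has a mode in $\mathbb C_+$ if $n$ is odd.

It remains to bound $\gamma$ for even $n$. From the form of $T$, it suffices to
bound
\[
 \Gamma_\varepsilon=\sup_{\omega\ne0}\,
 w(\omega)\,|1+j\omega|\,\|(j\omega I+J)^{-1}\| .
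\]
At $\varepsilon=0$, diagonal dominance gives
$\|(j\omega I+J)^{-1}\|\le(\sqrt{4+\omega^2}-2)^{-1}$, so $\Gamma_0\le4$. Let
$\Pi$ be the spectral projector of $J$ for its two small eigenvalues. Since
$(J\Pi)^2=\lambda J\Pi$,
\[
 (sI+J)^{-1}=(sI+J)^{-1}(I-\Pi)+\frac\Pi s-\frac{J\Pi}{s(s+\lambda)} .
\]
Multiply by $w(\omega)|1+j\omega|$, fix $n$, and let $\varepsilon\to0$. The first
two terms converge uniformly in $\omega$ to their values at $\varepsilon=0$. As
$\lambda$ is real, the third has norm at most $\|J\Pi\|$, which tends to zero.
Thus $\Gamma_\varepsilon\le5$ for small $\varepsilon$, and $\gamma\le\gamma_0$
with $\gamma_0$ depending only on $c$ and $h$.

Given $r$, choose an even $n>2r+2$ and an $\varepsilon$ small enough for both $n$
and $n+1$. The two paths have the same set of $r$-neighbourhoods.
\hfill$\square$

\section{Proofs of Lemma~\ref{lem:explicit} and
Proposition~\ref{prop:droop}}\label{app:explicit}
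Let $c=1$. We drop the subscript $i$ from the parameters, and let
$\chi=(1+\rho)A/((1-\rho)U)\in(0,1)$. Define rows $q$ and $\tilde q$ whose only
non-zero entries are, for $k\sim i$,
\begin{align*}
 q_{(i,\pm)}&=\frac{A-J^i_{p\delta}\mp J^i_{pv}}{2A},&
 q_{(k,\pm)}&=\frac{-Q^\star_{ik}\mp P^\star_{ik}}{2A},\\
 \tilde q_{(i,\pm)}&=-\frac{J^i_{q\delta}}{2U},&
 \tilde q_{(k,\pm)}&=\frac{P^\star_{ik}\mp Q^\star_{ik}}{2U}.
\end{align*}
By \eqref{eq:explicit}, the listed entries of $q$ are positive and
$|\tilde q_b|\le\chi q_b$. Also $q\one=1$ and $\tilde q\one=0$. The rows of
$N(0)$ at bus $i$ become
\begin{equation}\label{eq:q}
 \Delta P_i=A(\theta_i-qy),\qquad \Delta Q_i=J^i_{qv}u_i-U\tilde qy .
\end{equation}

\emph{Proof of Lemma~\ref{lem:explicit}.}
The matrix $G_i^{-1}$ is analytic at the origin and $D_i=H_iG_i^{-1}$, so
coprimeness makes $H_i(0)$ invertible. Block $i$ of $T(0)\phi$ is
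$H_i(0)[\Delta P_i,\ \Delta Q_i+u_i/k_v]^T$, and block $i$ of $T'(0)\phi_0$ is
$H_i(0)[k_\omega^{-1}+n_p,\ n_q]^T$. For $a=(i,\pm)$, take
\[
 x_\pm=[A^{-1},\ \pm U^{-1}]H_i(0)^{-1},\qquad p_\pm=q\pm\tilde q,
\]
with $x_\pm$ placed at bus $i$. The identity in Definition~\ref{def:SS} follows
from \eqref{eq:q}. The row $p_\pm$ is positive on the support of $q$. Since
$U>A$, we have $x_\pm T'(0)\phi_0>0$. For $a=(i,k)$, take
\begin{equation}\label{eq:edge}
\begin{aligned}
 x_a&=\tfrac{1+h}2(x_++x_-),\\
 p_a&=\tfrac{1+h}2(p_++p_-)-\tfrac h2(e_{(k,+)}+e_{(k,-)}).
\end{aligned}
\end{equation}
For small $h$, this $p_a$ is also positive on the support of $q$.
\hfill$\square$

\emph{Proof of Proposition~\ref{prop:droop}.}
Let
\[
 F_p=\frac1{1+\tau_ps+\tau_p\tau_\omega s^2},\qquad F_q=\frac1{1+\tau_qs}.
\]
Take $H_i=\diag(F_p/A,F_q/U)$ and $D_i=H_iG_i^{-1}$. These are coprime, because
$D_i+H_i\diag(A,J^i_{qv})=I$. Any other coprime factorisation differs by a
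stably invertible factor, which can be absorbed into $x_a$. By \eqref{eq:q},
block $i$ of $T\phi$ is
$[\theta_i-F_p\,qy,\ u_i-F_q\,\tilde qy]^T$. So \eqref{eq:id} holds for
$a=(i,\pm)$ with $x_\pm=[1,\pm1]$ and $p_\pm=F_pq\pm F_q\tilde q$, and
\eqref{eq:own} holds for small $\eta$.

The ratios $\tilde q_b/q_b$ lie in $[-\chi,\chi]$ and have mean zero under $q$.
By convexity, at $s=j\omega$,
\[
 \|p_\pm\|\le S:=\tfrac12\big(|F_p+\chi F_q|+|F_p-\chi F_q|\big).
\]
Let $S'$ be half the difference of these two moduli, so that $|S'|\le\chi<1$.
Direct calculation shows that $(1-S^2)(1-S'^2)=\Xi$, where
\[
 \Xi:=(1-|F_p|^2)(1-\chi^2|F_q|^2)-\chi^2\big(\Im(F_p\bar F_q)\big)^2 .
\]
By \eqref{eq:dyn}, $\alpha:=\tau_p(\tau_p-2\tau_\omega)>0$, and so
$|F_pF_q|\le1$. With $\tau=\tau_p\tau_\omega$, it follows that
\begin{multline*}
 \frac{\Xi}{\omega^2|F_pF_q|^2}\ge
 (\alpha+\tau^2\omega^2)(1-\chi^2+\tau_q^2\omega^2)\\
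 -\chi^2(\tau_p-\tau_q+\tau\tau_q\omega^2)^2 .
\end{multline*}
By the Cauchy--Schwarz inequality, the product on the right is at least
$(\sqrt{\alpha(1-\chi^2)}+\tau\tau_q\omega^2)^2$. Hence \eqref{eq:dyn} makes the
right side positive for all $\omega$, including $\omega=0$. The limit of $\Xi$ as
$\omega\to\infty$ is also positive. Thus $\Xi\ge2\eta_1w$ for some $\eta_1>0$,
and $|F_p|\le S\le1-\eta_1w$.

For $a=(i,k)$, use \eqref{eq:edge}. If $|F|\le1$ and $0<\delta\le\lambda/2$,
then
\[
 |\lambda F-\delta|\le\lambda|F|-\delta+8\delta(1-\Re F).
\]
For $|F|<3/4$ this follows from the triangle inequality. Otherwise it follows
from
$|\lambda F-\delta|^2=(\lambda|F|-\delta)^2+2\lambda\delta(|F|-\Re F)$.
Applying it to the entries $(k,\pm)$ of $p_a$, with $\delta=h/2$ small, gives
\[
 \|p_a\|\le(1+h)|F_p|-h+8h(1-\Re F_p).
\]
The ratio $(1-\Re F_p(j\omega))/w(\omega)$ is bounded, so
$\|p_a\|\le1-\eta_1w/2$ for all sufficiently small $h$. There are finitely many
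buses, so common values of $h$ and $\eta$ exist. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{pates} R.~Pates and E.~Mallada, ``Robust scale-free synthesis for
frequency control in power systems,'' \emph{IEEE Trans. Control Netw. Syst.},
vol.~6, no.~3, 2019.
\bibitem{huang} L.~Huang \emph{et al.}, ``Gain and phase: Decentralized
stability conditions for power electronics-dominated power systems,''
arXiv:2309.08037.
\bibitem{haberle} V.~H\"aberle \emph{et al.}, ``Decentralized parametric
stability certificates for grid-forming converter control,'' arXiv:2503.05403.
\bibitem{cifelli} D.~Cifelli and A.~Anta, ``Decentralized small gain and phase
stability conditions for grid-forming converters: Limitations and extensions,''
arXiv:2510.20544.
\bibitem{partI} L.~Hallinan and I.~Lestas, ``Decentralised plug-and-play
stability conditions for AC grids---Part I,'' arXiv:2609.07315.
\bibitem{survey} L.~Huang, V.~H\"aberle, R.~Leng, H.~Xin, H.~Geng,
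F.~D\"orfler, and X.~He, ``Decentralized stability certificates for
interoperability in power-electronics-dominated power systems,''
arXiv:2610.26527.
\bibitem{partII} L.~Hallinan and I.~Lestas, ``Decentralised plug-and-play
stability conditions for AC grids---Part II: Unstable subsystems,''
arXiv:2609.07331.
\bibitem{vorobev} P.~Vorobev, A.~Gorbunov, Y.~Chen, J.~Bialek, and
B.~Chaudhuri, ``Plug-and-play stability certificates compliant with black-box
models of devices,'' arXiv:2609.26510.
\bibitem{gorbunov} A.~Gorbunov, Y.~Chen, J.~Bialek, B.~Chaudhuri, J.~Ma,
G.~Verbi\v{c}, and P.~Vorobev, ``Systematic SDP search for decentralized
stability certificates,'' arXiv:2610.02904.
\bibitem{bacic} I.~Ba\v{c}i\'c \emph{et al.}, ``A graph-theoretic view on the
small-signal stability of inverter-based power grids,'' arXiv:2607.08260.
\bibitem{chen} Y.~Chen, X.~Tan, M.~S.~Javaid, D.~Angeli, and B.~Chaudhuri,
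``Decentralized stability of IBR-dominated power grids using block diagonal
dominance,'' arXiv:2606.28023.
\bibitem{blanchini} F.~Blanchini, ``Set invariance in control,''
\emph{Automatica}, vol.~35, no.~11, 1999.
\bibitem{rathnayake} B.~Rathnayake and S.~Geng, ``Cluster-based distributed
small-signal stability certificates for grid-forming inverter networks,''
arXiv:2607.16985.
\bibitem{noroozi} N.~Noroozi, A.~Mironchenko, and F.~R.~Wirth, ``A relaxed
small-gain theorem for infinite networks,'' arXiv:2011.10876.
\bibitem{zhang} J.~Zhang, ``Extreme cases of limit operator theory on metric
spaces,'' arXiv:1807.09473.
\bibitem{hall} P.~Hall and C.~C.~Heyde, \emph{Martingale Limit Theory and Its
Application}. Academic Press, 1980.
\bibitem{zhou} K.~Zhou, J.~C.~Doyle, and K.~Glover, \emph{Robust and Optimal
Control}. Prentice Hall, 1996.
\end{thebibliography}
\end{document}
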